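# Squared Nudging: An Exponential Lower Bound for Dinkelbach's Method on Markov Decision Processes, and a Gain Update that Avoids It

Claude

*Autonomous unpublished manuscript*

**Abstract.** An average-reward semi-Markov decision process can be solved by fixing a trial gain, solving the resulting cumulative-reward task with a black box, and updating the gain. This paper asks whether the number of tasks can be bounded by a polynomial in the size of the process alone. For the usual updates it cannot. On a process with $3d+3$ states and at most two actions per state, Dinkelbach's method, its look-ahead acceleration, bisection and all their mixtures need $2^d$ tasks to come within a prescribed factor of the optimal gain. A new update, *squared nudging*, reaches relative error $\varepsilon$ after $O(M^2\log^2M+\log(1/\varepsilon))$ tasks on every process with a recurrent state, where $M$ counts the numbers in the model. If no state can repeat within an episode, it finds an exactly optimal policy after a strongly polynomial number of tasks. With unrestricted computation between tasks, $O(M^2)$ of them always suffice for an exact solution.

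**Keywords:** Average Rewards, Semi-Markov Decision Processes, Fractional Programming, Strongly Polynomial Algorithms.

## 1. Introduction

Picture a player who repeats a game all day and wants the largest winnings per minute. She does not know the odds, but she has an adviser. If she names a fee per minute, the adviser returns the strategy that does best in a single match net of that fee, and tells her what it earns per minute.

A natural plan is to name, each time, the earning rate of the last strategy received. Every answer then improves on the previous one until the best strategy appears. This is Dinkelbach's method, and it usually needs very few questions.

Suppose, however, that the strategies form a ladder. Each rung pays much less per match than the one below, but finishes so much sooner that it pays more per minute. A low fee hides the upper rungs, and the player climbs one rung per question. Two problems arise. Can a small game contain a very long ladder? If so, can the player skip rungs without knowing where they are?

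Uribe, Lozano and Anderson (2015) call this use of a fee *nudging*, and seek the shortest sequence of cumulative tasks that solves a semi-Markov decision process (SMDP). Their bound is $O(\log(D/\varepsilon))$ tasks for absolute error $\varepsilon$, where $D$ bounds the reward of an episode. They also give a test for exact termination. Neither result limits the number of tasks in terms of the size of the process.

This paper answers both problems.

1. **Ladders can be exponentially long** (Theorem 5). Dinkelbach's method is not strongly polynomial on Markov decision processes, even as an approximation algorithm. The same holds for a wide class of updates.
2. **A simple update climbs every ladder** (Theorem 9). Squared nudging looks ahead by a factor computed from the gains already observed. It keeps a constant number of scalars and never sees the model.
3. **The minimal sequence always has polynomial length** (Theorem 10). This holds for exact solution and whatever the magnitudes of the data, although the update used in the proof is not efficient.

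Section 2 states the problem and Section 3 reviews earlier work. Section 4 proves the lower bound. Sections 5 and 6 present and analyze the new update, and Section 7 lists what remains open.

## 2. Problem Definition

### 2.1 Semi-Markov Decision Processes

A process has $n$ states and $m$ state–action pairs. Action $a$ at state $s$ has reward $r(s,a)$, cost $k(s,a)\ge0$ and transition probabilities $\mathcal P^a_{ss'}$. Let $M$ be $2m$ plus the number of nonzero transition probabilities. Policies are stationary and deterministic, and $\Pi$ is the set of policies.

### 2.2 Recurrent States

We assume that a state $s_I$ is reached with probability one from every state under every policy. The split of Bertsekas (1998) redirects all transitions into $s_I$ to a terminal state $s_T$, which makes the process episodic.

Let $v^\pi(s)$ and $c^\pi(s)$ be the expected reward and cost from $s$ until termination. We omit the argument when $s=s_I$, and assume $c^\pi>0$. The gain of a policy and the optimal gain are
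$$\rho^\pi=v^\pi/c^\pi,\qquad \rho^*=\max_\pi\rho^\pi .$$

Let $N$ be the largest expected number of visits to a state in an episode started at that state, over all states and policies. Thus $N=1$ exactly when no state can repeat within an episode. This includes every repeated finite-horizon task.

### 2.3 The Black Box

The task nudged by $\rho$ has rewards $r-\rho k$. Its optimal value
$$h(\rho)=\max_\pi\,(v^\pi-\rho c^\pi)$$
is convex and strictly decreasing in $\rho$, and its root is $\rho^*$.

A *call* at $\rho$ returns an arbitrary maximizer $\pi$, together with the exact values of $v^\pi$ and $c^\pi$. We write $\operatorname{gain}(\rho)$ for the gain of the returned policy. Uribe et al. use only $\pi$ and $h(\rho)$. The cost $c^\pi$, which Dinkelbach's method also needs, takes one further policy evaluation.

**Lemma 1 (Nudged optimal policies).**

1. $\operatorname{gain}(\rho)-\rho$ has the sign of $\rho^*-\rho$.
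2. A policy returned at $\rho$ is optimal for the nudged task from every state that it can reach.
3. If $\pi$ and $\pi'$ are optimal from $s$ for nudges $\rho<\rho'$, then $c^\pi(s)\ge c^{\pi'}(s)$.

**Proof.** Both differences in part 1 have the sign of $h(\rho)$. For part 2, the loss of a policy is the expected sum of its nonnegative Bellman slacks. Zero loss from $s_I$ forces zero slack at every reachable state. Part 3 follows by adding the two optimality inequalities. ∎

## 3. Overview of Solution Methods and Related Work

### 3.1 Gain Updates

Assume in this subsection that $\rho^*>0$ and that the first call is at $0$. The answers confine $\rho^*$ to an interval $[P,Q]$. Its lower end $P>0$ is the best gain seen so far.

To define $Q$, let $\rho^-$ be the largest call with $h>0$, and $\rho^+$ the smallest with $h<0$. Then $Q$ is the zero of the chord of $h$ between them. If there is no $\rho^+$ yet, $Q=\rho^-+h(\rho^-)/c_0$, where $c_0>0$ is a known lower bound on policy costs.

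**Definition 2 (Bounded look-ahead).** Let $K\ge1$ be an integer and $F$ a nonnegative, nondecreasing, unbounded function. A sequence of calls has *$(K,F)$-bounded look-ahead* if it starts at $0$ and every later call satisfies
$$\rho\le KP\qquad\text{or}\qquad\rho\ge P\,F(Q/P).$$

| Update | Next call | Parameter |
|---|---|---|
| Isbell and Marlow (1956), Dinkelbach (1967) | $P$ | $K=1$ |
| Look-ahead Newton (Dadush et al., 2020) | at most $2P$ | $K=2$ |
| Secant through two calls below $\rho^*$ | at most $P$ | $K=1$ |
| False position | $Q$ | $F(u)=u$ |
| Bisection, $\alpha$-nudging (Uribe et al., 2015) | at least $\alpha Q$ | $F(u)=\alpha u$ |
| Geometric bisection | $\sqrt{PQ}$ | $F(u)=\sqrt u$ |

*Table 1: Updates with bounded look-ahead.*

The definition allows any mixture of these updates, with unlimited memory and randomness. Our lower bound holds for every $K$. It therefore also covers look-ahead factors that grow on a preset schedule, however fast.

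### 3.2 Earlier Bounds

Dinkelbach's method is Newton's method applied to $h$. Radzik (1992, 1998) proved it strongly polynomial for ratios of linear functions over sets of 0–1 vectors. Madani (2002) used the Newton viewpoint for deterministic decision processes. Dadush et al. (2020) introduced the look-ahead version and proved strongly polynomial bounds for 0–1 problems and for systems with two variables per inequality, including deterministic decision processes. These arguments do not cover stochastic transitions. Recent minimax bounds for concave root finding (arXiv:2612.46638) measure accuracy after a given number of calls, without a restriction on model size.

Other reductions need more access. Parametric search (Megiddo, 1979) simulates the solver step by step. Akian and Gaubert (2013) and Feinberg and Huang (2015) change the transition probabilities. Their bounds for policy iteration are polynomial in the largest mean return time.

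Superpolynomial lower bounds are known for policy iteration (Fearnley, 2010; Zhong and Ye, 2026). They are also known for interior point methods, on linear programs (Allamigeon et al., 2018) and on decision processes (arXiv:2612.34243). Here each step solves a whole cumulative task, and may pass exponentially many breakpoints of $h$ at once. Our construction shares with Allamigeon et al., and with the folding networks of Telgarsky (2016), the idea that each new layer doubles a pattern.

## 4. Complexity of Bounded Look-Ahead

We build a task in which three additional states make two copies of an existing ladder, one far above the other.

### 4.1 The Ladder Task

Fix $d\ge1$ and $K$, and set
$$R_0=20K,\qquad S_i=R_i^4,\qquad R_{i+1}=S_iR_i .$$
The states are $s_I$ and $A_i,B_i,C_i$ for $0\le i\le d$, with $A_d=s_T$. There are thus $n=3d+3$ nonterminal states.

State $s_I$ moves to $C_d$, and $B_d$ moves to $s_T$, both with reward zero. Table 2 gives the other actions. The action at $B_d$ costs $1$. Every other action costs $\kappa$, a small positive number chosen last.

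| State | First action | Second action (reward 0) |
|---|---|---|
| $C_{i+1}$ | reward $-R_i$; to $C_i$ | to $C_i$ with probability $1/S_i$, else to $A_{i+1}$ |
| $C_0$ | reward $3$; to $B_0$ | to $A_0$ |
| $A_i$ | reward $R_i$; to $B_{i+1}$ with probability $R_i/S_i$, else to $A_{i+1}$ | to $A_{i+1}$ |
| $B_i$ | reward $R_i$; to $B_{i+1}$ | to $B_{i+1}$ with probability $1/S_i$, else to $A_{i+1}$ |

*Table 2: The ladder task, for $0\le i<d$.*

No state repeats within an episode. From $C_i$, the process surely reaches $A_i$ or $B_i$. Stop it there, with final payoff $0$ at $A_i$ and $-y$ at $B_i$, and ignore costs. Let $\varphi_i(y)$ be the resulting optimal value of $C_i$. Then $\varphi_0(y)=\max(3-y,0)$, and
$$\varphi_d(\rho)-n\kappa\rho\le h(\rho)\le\varphi_d(\rho)\qquad(\rho\ge0).\tag{1}$$

**Lemma 3 (Folding).** Each $\varphi_i$ is nonnegative and vanishes on $[R_i,\infty)$. Moreover,
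$$|\varphi_{i+1}(y)-\varphi_i(y)|\le R_i^{-2}\qquad(0\le y\le R_i),\tag{2}$$
$$\varphi_{i+1}(y)=\varphi_i(y/S_i)/S_i\qquad(y\ge S_i).\tag{3}$$

The proof is in Appendix A.

### 4.2 Checkpoints

Let $G_0=\{1\}$ and $G_{i+1}=G_i\cup S_iG_i$. The largest element of $G_i$ is $R_i/R_0$. Hence $G_d$ consists of $E=2^d$ points
$$1=p_1<p_2<\dots<p_E\le R_d,\qquad p_{j+1}\ge20K\,p_j .$$

**Lemma 4 (Checkpoints).** Suppose $2n\kappa R_d^2\le0.1$. For each $p\in G_d$, we have $h(p)\ge1.8/p$, and every call at $\rho\le p$ returns a gain below $5p$.

**Proof.** We claim that, for $p\in G_i$ and $t\in\{1,2\}$,
$$|p\,\varphi_i(tp)-(3-t)|\le\sum_{j<i}1/R_j .$$
This is exact for $i=0$. When passing from $i$ to $i+1$, an old point $p$ has $tp\le R_i$. By (2), its error grows by at most $pR_i^{-2}\le1/R_i$. By (3), the new point $S_ip$ has exactly the error that $p$ had before. This proves the claim.

The sum is at most $2/R_0\le0.1$. With (1), we obtain
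$$|p\,h(p)-2|\le0.2,\qquad |p\,h(2p)-1|\le0.2 .$$
Let $\pi$ be returned at $\rho\le p$. Convexity gives $c^\pi\ge(h(p)-h(2p))/p\ge0.6/p^2$. Therefore
$$\rho^\pi=p+\frac{v^\pi-pc^\pi}{c^\pi}\le p+\frac{h(p)}{c^\pi}\le p+\frac{2.2}{0.6}\,p<5p.\qquad∎$$

### 4.3 The Lower Bound

**Theorem 5 (Exponentially many tasks).** For all $d\ge1$, $K$ and $F$, there is an SMDP with $3d+3$ states, at most two actions per state and $N=1$ with the following property. In every sequence of calls with $(K,F)$-bounded look-ahead, each of the first $2^d-1$ returned policies has gain below $\rho^*/(4K)$.

The same conclusion holds for an ordinary average-reward process, with unit costs and the same numbers of states and actions.

**Proof.** We take the ladder task and choose $\kappa$.

*Large calls return nothing useful.* Let $q^\pi$ be the probability that $\pi$ reaches $B_d$. Its least positive value $q_0$ does not depend on $\kappa$. Since $\varphi_d(R_d)=0$, every policy has $v^\pi\le R_dq^\pi$. Also $c^\pi\ge q^\pi$, so $\rho^*\le R_d$.

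Require $n\kappa<q_0/2$. If $\rho\ge2R_d$ and $q^\pi>0$, then
$$v^\pi-\rho c^\pi\le-\rho q_0/2<-n\kappa\rho\le h(\rho).$$
A call at $\rho\ge2R_d$ therefore returns a policy with $q^\pi=0$. That policy has gain at most $0$ and cost at most $n\kappa$. In particular, $c_0\le n\kappa$.

*Choice of $\kappa$.* Working backwards, choose $X_0\ge X_1\ge\dots\ge X_E=2R_d$ with
$$F(X_t/R_d)\ge2X_{t+1}.$$
Take $\kappa$ small enough for the requirement above, for Lemma 4, and for $1/(2n\kappa R_d)\ge X_0$.

*Bounds on the interval.* The first call returns reward $h(0)\ge1.8$ and cost at most $1+n\kappa$. So $1\le P\le R_d$ at all times.

While $\rho^-\le p_E$, we have $h(\rho^-)\ge1/R_d$. If there is no $\rho^+$, this gives $Q\ge X_0$. Otherwise $h(\rho^+)\ge-n\kappa\rho^+$ and $\rho^-\ge0$ give
$$Q\ge\frac{\rho^+h(\rho^-)}{h(\rho^-)+n\kappa\rho^+}\ge\min(\rho^+/2,\,X_0).\tag{4}$$

*Induction.* We claim that, after the first call and $t\le E-1$ further calls:

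- $P<5p_{t+1}$;
- every call so far was at most $p_{t+1}$ or at least $2X_t$.

For $t=0$ this is Lemma 4. Assume it for some $t<E-1$. Then $Q\ge X_t$ by (4) and the sentence before it.

If the next call satisfies $\rho\le KP$, then $\rho\le p_{t+2}$, and Lemma 4 bounds the returned gain by $5p_{t+2}$. Otherwise
$$\rho\ge F(X_t/R_d)\ge2X_{t+1}\ge2R_d,$$
and $P$ does not change. This proves the claim.

At $t=E-2$, it gives $P<5p_{E-1}\le p_E/(4K)<\rho^*/(4K)$.

*Unit costs.* Divide all costs by $\kappa$. Replace the action at $B_d$, which now costs $1/\kappa$, by a unit-cost action that repeats with probability $1-\kappa$. This multiplies every gain by $\kappa$, and Definition 2 is unaffected by that change of scale. ∎

**Remark.** The numbers in the task have exponentially many digits. This cannot be avoided, because Dinkelbach's method is polynomial in the encoding length. The theorem shows that its dependence on that length cannot be removed.

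## 5. Squared Nudging

Theorem 5 suggests taking the look-ahead factor from the data. Fix a *base* $b$, the gain of a known policy, and measure progress by the distance $y$ from $b$ to the current gain. If that distance was $y_0$ at the start of the current run, we multiply it by $2y/y_0$. Each success at least squares this factor, and an overshoot resets it to $2$.

### 5.1 The Algorithm

The integer parameter $J\ge1$ is the number of bisection steps that close a stage.

**Algorithm 1: Squared Nudging**

```
b ← gain(0)
loop                                        (one stage)
    y ← gain(b) − b
    if y = 0, stop and return the last policy
    repeat                                  (one run)
        y0 ← y
        loop
            ρ ← b + 2y²/y0;  g ← gain(ρ)
            if g < ρ, leave this loop
            y ← g − b
    until y = y0
    P ← b + y;  Q ← b + 2y
    J times:
        ρ ← (P + Q)/2;  g ← gain(ρ)
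        if g ≥ ρ then P ← g else Q ← ρ
    b ← P
```

The numbers $b$, $b+y$ and $b+y_0$ are always gains of policies. By Lemma 1, the algorithm stops only at an optimal policy.

### 5.2 Repeated Squares

Among arbitrary real numbers, a run could continue for arbitrarily long. The gains of policies, however, all depend algebraically on the same $M$ numbers. The next lemma exploits this. It is a multiplicative counterpart of a lemma of Goemans on geometrically decreasing subset sums (Radzik, 1998), and its proof is the pigeonhole argument of Siegel's lemma.

The *norm* of a polynomial is the sum of the absolute values of its coefficients.

**Lemma 6 (Repeated squares).** There is a bound $T=O(M\log M)$ with the following property. Let $z_1,\dots,z_t$ each have the form
$$\lambda\,\frac{\rho^{\pi'}-\rho^{\pi}}{\rho^{\pi''}-\rho^{\pi}},\qquad\lambda\in\{\tfrac12,2\},\tag{5}$$
where the policies may vary from term to term. If $z_1\ge2$ and $z_{i+1}\ge z_i^2$ for all $i$, then $t\le T$.

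**Proof.** Treat the $M$ numbers of the model as variables, with true values $\theta$. Apply Cramer's rule to $v^\pi$ and $c^\pi$ and cancel the common determinant. This gives
$$\rho^\pi=U_\pi(\theta)/W_\pi(\theta),\qquad W_\pi(\theta)\ne0,\tag{6}$$
where $U_\pi$ and $W_\pi$ are integer polynomials of degree at most $n$ and norm at most $2^nn!$. Hence $z_i=U_i(\theta)/W_i(\theta)$ with $W_i(\theta)\neq0$, for integer polynomials of degree at most $3n$ and norm at most $H=4(2^nn!)^3$.

For each $I\subseteq\{1,\dots,t\}$, form the polynomial $\prod_{i\in I}U_i\prod_{i\notin I}W_i$. For each family of such sets $I$, add up the corresponding polynomials. There are $2^{2^t}$ families. Each sum is determined by at most $(3nt+1)^M$ integer coefficients, of magnitude at most $(2H)^t$. So two different families have the same sum whenever
$$2^t>(3nt+1)^M\bigl(2+t\log_2(2H)\bigr).\tag{7}$$
In that case, subtract the two sums, evaluate at $\theta$, and divide by $\prod_iW_i(\theta)$. We obtain
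$$\sum_I\epsilon_I\prod_{i\in I}z_i=0,\qquad\epsilon_I\in\{-1,0,1\}\text{ not all zero}.\tag{8}$$

By induction, $z_{i+1}\ge2z_1\cdots z_i$. List the sets $I$ in binary order. Each product in (8) is then at least twice the preceding one, so it exceeds the sum of all earlier ones. The last nonzero term cannot cancel, and (8) is impossible.

Thus (7) fails. Since $n\le M$, this gives $t=O(M\log M)$. ∎

**Lemma 7 (One stage).** A stage makes at most $T(T+2)+J+1$ calls. Unless it stops the algorithm, it divides the error $\rho^*-b$ by at least $2^J$.

**Proof.** Let $x=\rho^*-b>0$.

Within a run, consider $z=2y/y_0$, which has the form (5). It starts at $2$. A successful call replaces $y$ by at least $zy$, and so replaces $z$ by at least $z^2$. By Lemma 6, a run makes at most $T$ calls.

To each run assign the number $u=x/(2y_0)$. This also has the form (5), because $\rho^*$ is the gain of a policy. The run ends with an overshoot, so its final $y$ satisfies $x<2y^2/y_0$. If there is a next run, it has $u'=x/(2y)$, and
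$$(u')^2=u\cdot\frac{xy_0}{2y^2}<u .$$
Applying Lemma 6 in reverse order, at most $T$ runs have $u\ge2$.

Every run but the last contains a success, so $u'\le u/2$. A run with $u<1$ overshoots at once and is the last. There are therefore at most $T+2$ runs.

After the last run, $y\le x<2y$. Bisection starts from an interval of length $y\le x$ containing $\rho^*$, and leaves an error of at most $2^{-J}x$. ∎

### 5.3 Elimination of Actions

To obtain an exact solution, we show that a modest reduction of the error rules out an action for good. This follows the pattern of Ye (2011). Part 3 of Lemma 1 plays the role of subpath monotonicity in Dadush et al. (2020).

A policy *uses* $(s,a)$ if it reaches $s$ with positive probability and chooses $a$ there.

**Lemma 8 (Elimination).** Let $\pi$ be returned at some $\rho<\rho^*$, and suppose $\delta=\rho^*-\rho^\pi>0$. Then $\pi$ uses a state–action pair that is not used by any policy returned at $\rho^*-x'$ with $0<x'<\delta/(nN)$.

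**Proof.** Let $V$ be the optimal value function of the task nudged by $\rho^*$, so that $V(s_I)=V(s_T)=0$. Define the slacks
$$\Delta(s,a)=V(s)-r(s,a)+\rho^*k(s,a)-\sum_{s'}\mathcal P^a_{ss'}V(s')\ge0 .$$
For any policy $\sigma$, the expected sum of the slacks from $s$ telescopes to
$$L^\sigma(s)=V(s)-v^\sigma(s)+\rho^*c^\sigma(s).$$
In particular, $L^\pi(s_I)=\delta c^\pi$.

Let $f_s$ be the probability that $\pi$ reaches $s$. The expected number of visits to $s$ is at most $Nf_s$. So some state $s$, with $a=\pi(s)$, satisfies
$$0<\delta c^\pi\le nNf_s\Delta(s,a).$$
Costs are nonnegative, so $c^\pi\ge f_sc^\pi(s)$. It follows that
$$\delta\,c^\pi(s)\le nN\Delta(s,a),\qquad\Delta(s,a)>0.\tag{9}$$

Suppose that $\pi'$ is returned at $\rho^*-x'$ and uses $(s,a)$. It is optimal from $s$ by Lemma 1. Lowering the nudge cannot lower the optimal value, so
$$V(s)\le v^{\pi'}(s)-(\rho^*-x')c^{\pi'}(s)=V(s)-L^{\pi'}(s)+x'c^{\pi'}(s).$$
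Since $x'<\delta\le\rho^*-\rho$, Lemma 1 also gives $c^{\pi'}(s)\le c^\pi(s)$. Therefore
$$0<\Delta(s,a)\le L^{\pi'}(s)\le x'c^\pi(s).$$
With (9), this yields $x'\ge\delta/(nN)$, a contradiction. ∎

## 6. Complexity of Squared Nudging

### 6.1 Number of Cumulative Tasks

**Theorem 9 (Squared nudging).** Consider any SMDP with a recurrent state, as in Section 2.

1. If $\rho^*>0$ and $0<\varepsilon<1$, one stage with $J=\lceil\log_2(1/\varepsilon)\rceil$ finds a policy of gain at least $(1-\varepsilon)\rho^*$. It uses $O(M^2\log^2M+\log(1/\varepsilon))$ calls.
2. For any $J\geq1$, Algorithm 1 returns an optimal policy within $m\bigl(2+\log_2(nN)/J\bigr)+2$ stages. With $J=\lceil\log_2(2nN)\rceil$, the number of calls is
$$O\bigl(m(M^2\log^2M+\log N)\bigr).$$

In particular, when $N=1$, the number of calls is bounded by a polynomial in $M$ alone.

**Proof.** If $\rho^*>0$, the first base is positive. Part 1 then follows from Lemma 7.

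For part 2, let $x_i$ be the error of the base at stage $i$, and $\pi_i$ the policy returned at that base. The next base is at least $\rho^{\pi_i}$, so $\rho^*-\rho^{\pi_i}\ge x_{i+1}$. Whenever $x_{i+1}>0$, Lemma 8 assigns to stage $i$ a pair $e_i$ used by $\pi_i$.

Let $\ell=2+\lfloor\log_2(nN)/J\rfloor$. For $j\ge i+\ell$, Lemma 7 gives
$$x_j\le2^{-J(\ell-1)}x_{i+1}<\frac{\rho^*-\rho^{\pi_i}}{nN}.$$
If $x_j>0$, then $\pi_j$ does not use $e_i$. So $e_1,e_{1+\ell},e_{1+2\ell},\dots$ are distinct for as long as they are defined.

There are only $m$ pairs. The error is therefore zero by the start of stage $m\ell+2$, at which point the algorithm stops. Lemma 7 gives the number of calls. ∎

Each update takes a constant number of arithmetic operations. Each trial gain is a rational expression of size $O(J)$ in gains of policies, so for rational data its encoding length is polynomial in $J$ and the input length. For $N=1$, the reduction is thus strongly polynomial. It solves the ladder task exactly with a number of calls polynomial in $d$, whereas the updates of Table 1 need at least $2^d$.

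**Remark.** Part 1 uses only Lemma 1(1) and the determinant formula (6). It therefore holds for every linear-fractional program with a positive denominator over a polytope. In that setting, $M$ is the number of input coefficients and the black box returns vertices.

### 6.2 The Minimal Sequence

The dependence on $N$ disappears if we count only calls and allow unlimited computation between them.

**Theorem 10 (Length of the minimal sequence).**

1. There is a deterministic update rule that solves every SMDP with a recurrent state exactly in $O(mM)$ calls. It knows the states, the actions and which transitions are possible, but none of the numerical data.
2. For every deterministic rule and every $m\ge3$, there is a one-state task with $m$ actions on which the first $m-2$ returned policies have gain at most $\rho^*/4$, with $\rho^*>0$.

The proof is in Appendix B. The second part shows that polynomial dependence on the size is needed even for approximation.

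## 7. Conclusions and Future Work

The number of cumulative tasks needed to solve an average-reward process is polynomial in its size, whatever the magnitudes of its rewards, costs and probabilities. The standard gain updates miss this bound by an exponential factor. Squared nudging achieves a polynomial bound with constant work per update, approximately for all processes with a recurrent state and exactly for repeated finite-horizon tasks.

Three questions remain. First, we have not found an efficient update that is exact after polynomially many calls when $N$ is unbounded. Second, the exponents in Theorems 9 and 10 are probably not the best possible. Third, all results assume an exact black box, and the effect of sampling error on squared nudging has yet to be studied.

## Appendix A

This appendix proves the folding Lemma 3 of Section 4.1.

**Proof.** Each $\varphi_i$ is a maximum of affine functions with slopes in $[-1,0]$. It is therefore nonincreasing and 1-Lipschitz.

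We use induction on $i$. The function $\varphi_0$ is nonnegative and vanishes on $[R_0,\infty)$. Assume the same for $\varphi=\varphi_i$, and write $R=R_i$ and $S=S_i$. Then $0\le\varphi(y)\le R$ for $y\ge0$.

Give $A_{i+1}$ and $B_{i+1}$ the payoffs $0$ and $-y$. By Table 2, the values of $A_i$, $B_i$ and $C_i$ are
$$\alpha=\max(R-Ry/S,\,0),\qquad\beta=\max(R-y,\,-y/S),\qquad\psi=\alpha+\varphi(\alpha-\beta).$$
The formula for $\psi$ holds because adding a constant to both final payoffs adds it to the value. Consequently
$$\varphi_{i+1}(y)=\max(\psi-R,\ \psi/S)\ge0 .$$

*Case $0\le y\le R$.* Put $\tau=Ry/S$, so that $0\le\tau\le R^{-2}$. Then $\alpha=R-\tau$ and $\beta=R-y$. By monotonicity and the Lipschitz property,
$$\psi-R=\varphi(y-\tau)-\tau\in[\varphi(y)-\tau,\ \varphi(y)].$$
Also $\psi/S\le2R/S\le R^{-2}$. Since $\varphi(y)\ge0$, these bounds give (2).

*Case $y\ge S$.* Here $\alpha=0$. Since $S-1\ge R$, also $\beta=-y/S$. So $\psi=\varphi(y/S)$, which lies in $[0,R]$, and the maximum equals $\psi/S$. This gives (3). It also shows that $\varphi_{i+1}$ vanishes for $y\ge SR=R_{i+1}$. ∎

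## Appendix B

This appendix proves Theorem 10 of Section 6.2.

**Proof of part 1.** We use a halving argument over algebraic varieties, in the spirit of the halving of sign patterns by Grigoriev (2000). We need the Bézout inequality (Heintz, 1983) in the following form. Let $Z\subseteq\mathbb C^M$ be irreducible, and let $f$ be a polynomial of degree at most $n$ that does not vanish identically on $Z$. Then the irreducible components of $Z\cap\{f=0\}$ have dimension $\dim Z-1$ and total degree at most $n\deg Z$.

The rule keeps bounds $P\le\rho^*<Q$, initially $P=\operatorname{gain}(0)$ and $Q=\infty$. It also keeps a list of irreducible varieties, initially just $\mathbb C^M$, one of which contains the true data $\theta$. It discards any variety on which some $W_\pi$ from (6) vanishes identically. Such a variety cannot contain $\theta$.

Call $g\in(P,Q)$ a *candidate* of $Z$ if $U_\pi-gW_\pi$ vanishes identically on $Z$ for some $\pi$. Each policy supplies at most one candidate, so their number $\nu(Z)$ is at most $|\Pi|$. Put
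$$\Lambda=4n(|\Pi|+1),\qquad w(Z)=\Lambda^{\dim Z}\deg Z,\qquad\Phi=\sum_Zw(Z)\,(\nu(Z)+1).$$

A round has two steps.

1. Give each candidate of each $Z$ the weight $w(Z)$. If there are any candidates, call at a weighted median $\rho$. Set $P=\operatorname{gain}(\rho)$ if this gain is at least $\rho$, and set $Q=\rho$ otherwise. The remaining candidates have total weight at most $\Phi/2$.
2. Call at $P$, obtaining a policy $\pi$ of gain $g$. If $g=P$, stop. Otherwise $g\in(P,Q)$. Replace each $Z$ by the components of $Z\cap\{U_\pi=gW_\pi\}$, and set $P=g$.

A variety left unchanged by step 2 had $g$ as a candidate and has now lost it. Its new value of $\nu+1$ is thus at most its value of $\nu$ after step 1. Together, these varieties contribute at most $\Phi/2$ to the new potential.

The components of any other $Z$ contribute at most
$$n\deg Z\cdot\Lambda^{\dim Z-1}(|\Pi|+1)=w(Z)/4 .$$
So each round multiplies $\Phi$ by at most $3/4$.

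Initially $\Phi\le\Lambda^{M+1}$. Always $\Phi\ge1$, because some listed variety contains $\theta$. Since $|\Pi|\le2^m$, there are $O(M\log\Lambda)=O(mM)$ rounds. ∎

**Proof of part 2.** Let $t=m-2$. An adversary keeps integers $l<u$, initially $0$ and $2^{t+1}$. It starts with a null action of reward $0$ and cost $\kappa=16^{-2^{t+1}}$. An action *of index $j$* has cost $16^{-j}$ and gain $4^j$, and hence nudged value $16^{-j}(4^j-\rho)$. Actions are named in order of creation.

On a call at $\rho$, let $i=(l+u)/2$.

- If $\rho\le4^i/2$, create the action of index $i$, set $l=i$, and return a best existing action. Every action created later has an index $j>i$. Its value at $\rho$ is at most $2\cdot4^{i-j}\le1/2$ times the positive value of action $i$. The answer therefore remains valid.
- If $\rho>4^i/2$, set $u=i$ and return the null action. Every indexed action, past or future, has $j<i$. Its value is at most $-16^{-j}\rho/2<-\kappa\rho$, so this answer also remains valid.

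After $t$ calls, $u-l=2$. Create the action of index $l+1$, and add copies of the null action until there are $m$ actions. The optimal gain is $4^{l+1}$, while every returned gain is at most $4^l$. ∎
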